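# An Exponential Lower Bound for Calculating Set Scalarization Functions and an Application to Robust Feasibility

Claude

*Autonomous unpublished manuscript*

Let $R$ be a polytope on which $m$ criteria vary, each by at most one. A single linear program gives the type (3) scalarization of a polyhedron and $R$ up to the error $1/2$. For every fixed smaller positive error, we construct data of dimension polynomial in $m$ on which any minimum of maxima of linear programs needs $2^{\Omega(m)}$ constraints, provided that the decision enters only the right-hand sides, affinely. The order of the exponent is optimal. The bound uses no complexity hypothesis and extends to convex programs whose constraints have bounded dimension.

Keywords: Set relation, scalarization, linear programming, extended formulation, robustness.

2020 Mathematics Subject Classification: 90C29, 90C05, 90C17, 68Q17.

## 1. Introduction

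The six set relations of Kuroiwa, Tanaka and Ha [13] are measured by the scalarization functions of [14]. Ogata et al. [16] and Ogata [15] characterized the relations by the signs of these functions and obtained criteria for robust feasibility. For polyhedral data, Yu et al. [23] reduced all six functions to finitely many linear programs. Types (1), (2), (4) and (6) require few programs. Types (3) and (5), the set less relations, require a supremum of programs over one of the sets, or over its vertices when it is a polytope.

This paper determines how far the last two procedures can be shortened if an error is allowed. Suppose that $m$ criteria vary on the reference set, each by at most one. Then the program of type (2) gives the value of type (3) within $1/2$. For fixed $0<\varepsilon\le 1/6$ and data of size polynomial in $m$, we show that the worst-case size of a minimum of maxima of linear programs with error $1/2-\varepsilon$ lies between

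$$
\exp\left(\frac{c\,\varepsilon^2m}{\log(1/\varepsilon)}\right)
\quad\text{and}\quad
\exp\left(c'\varepsilon^2m\log(1/\varepsilon)\right),
$$

up to factors polynomial in $m$. Here $c,c'>0$ are absolute constants. The programs may have any auxiliary variables and any real coefficients, but the decision must enter only the right-hand sides, affinely. The lower bound is the main result. It holds for the Pareto cone, the translates of one linear subspace, and a budgeted uncertainty set in the sense of [2]. It also covers convex constraints of bounded dimension, such as exponential and power cones.

Type (3) is closely related to two-stage robust linear optimization. The decision version of that problem is coNP-complete (see [18]), and Feige et al. [6] proved conditional hardness of approximation. Bertsimas and Goyal [1] and El Housni and Goyal [4] gave approximation guarantees for covering models. Unconditional bounds for approximate linear formulations of combinatorial problems appear in [3, 12], and Fawzi and Parrilo [5] treat exact formulations with small semidefinite blocks. We know of no published result giving the present size–accuracy bound.

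Several tools are borrowed. The passage to matrix factorizations follows [22, 3, 11]. Lemma 3.4 adapts the rectangle decompositions of Göös et al. [9, 10] so that two additional inputs remain separated. The comparison of small and large slacks is in the spirit of Razborov [19] and Rothvoss [21]. Successor and predecessor pointers are used as in [17], and hypercontractivity plays a role similar to that in [7]. The new step, Proposition 3.6, turns an arbitrary small factorization into an approximate dual solution of a prescribed linear program.

Section 2 fixes the notation and the class of formulas. Section 3 proves the upper bound and then the lower bound, which is stated in Theorem 3.10. Section 4 applies it to tests of robust feasibility.

## 2. Preliminaries

Let $C\subsetneq\mathbb R^n$ be a solid polyhedral cone and $k\in\operatorname{int}C$. We write $C=\{x\mid \ell_j(x)\ge0\ \forall j\}$ with finitely many linear forms satisfying $\ell_j(k)=1$, and call these forms the *criteria*. Put $[N]=\{1,\dots,N\}$, and let $\mathbf 1$ be the vector of ones. Expectations and norms $\|\cdot\|_q$ on finite sets refer to the uniform probability unless another one is specified. The symbol $|\cdot|_1$ denotes the sum of absolute values.

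**Definition 2.1.** ([13, 14]) For nonempty $F,R\subset\mathbb R^n$,

$$
\begin{aligned}
F\preceq_C^{(2)}R&\iff \exists x\in F,\ R\subset x+C;\\
F\preceq_C^{(3)}R&\iff R\subset F+C;\\
F\preceq_C^{(5)}R&\iff F\subset R-C,
\end{aligned}
$$

and $Z^{(i)}_{C,k}(F,R)=\inf\{t\in\mathbb R\mid F\preceq_C^{(i)}R+tk\}$.

These functions extend the functional of [8]. As in [15, Section 4],

$$
Z^{(3)}_{C,k}(F,R)=\sup_{r\in R}\psi_F(r),\qquad
\psi_F(r):=\inf_{x\in F}\max_j\ell_j(x-r).
$$

If $F$ is polyhedral, then $\psi_F(r)$ is the value of a linear program.

**Definition 2.2.** A *constraint of order $D$* requires the value of an affine map into $\mathbb R^D$ to lie in a given convex set. A *system* is a nonempty finite family of such constraints.

(i) A *description* of $S_0\subset\mathbb R^n$ expresses $S_0$ as a finite union of sets of the form $\{s\mid \exists w,\ (s,w)\text{ satisfies a system}\}$.

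(ii) A *scheme* is a function $V(s)=\min_\alpha\max_\beta V_{\alpha\beta}(s)$, with finite index sets, where each $V_{\alpha\beta}(s)$ has the form $\inf\{t\mid\exists w,\ (s,w,t)\text{ satisfies a system}\}$.

The auxiliary vectors $w$ have any finite dimension. In both cases the *size* is the total number of constraints.

Linear inequalities have order one. Second-order cone constraints split into constraints of order three, and a semidefinite block of size $b$ has order $b(b+1)/2$. If $F(s)=\{x\mid P_Fx\le q_F(s)\}$ with $q_F$ affine and $R$ is a polytope, then the formulas of [15] for types (2) and (3) give schemes of order one.

We use the following consequence of [20, Corollary 16.4.1].

**Proposition 2.3.** *Let $G_1,\dots,G_N$ be convex subsets of a finite-dimensional space whose relative interiors have a common point. Every affine function nonnegative on $\bigcap_iG_i$ is a sum $\sum_i g_i$ of affine functions with $g_i\ge0$ on $G_i$.*

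A matrix of the form $f(\alpha)g(\beta)$ with $f,g\ge0$ will be called a *product*. A product bounded by $H$ can be written as $Hf(\alpha)g(\beta)$ with $0\le f,g\le1$.

**Lemma 2.4.** *Let $S_0$ have a description of order $D$ and size $N$. Take finitely many points $s_\alpha\in S_0$ and affine functions $g_\beta$ nonnegative on $S_0$, with $g_\beta(s_\alpha)\le H$. For every $\gamma>0$, the matrix $(g_\beta(s_\alpha))$ is entrywise within $\gamma$ of a sum of at most $N(1+2NH/\gamma)^{D+1}$ products.*

*Proof.* Assign each $s_\alpha$ to one system and choose a solution $(s_\alpha,w_\alpha)$ of it. Let $G\ne\emptyset$ be the solution set of a system, and let $N_i$ be the kernel of the linear part of its $i$-th constraint. Then

$$
G=\bigcap_i(G+N_i),\qquad \emptyset\ne\operatorname{ri}G\subset\operatorname{ri}(G+N_i).
$$

Apply Proposition 2.3 to each $g_\beta$. An affine function nonnegative on $G+N_i$ is constant along $N_i$, so these functions lie in a space of dimension at most $D+1$. Treating all systems in this way, we write the given matrix as a sum of at most $N$ matrices of rank at most $D+1$ with entries in $[0,H]$.

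In each summand choose a maximal family of rows that are $(\gamma/N)$-separated in the maximum norm. By comparison of volumes, it has at most $(1+2NH/\gamma)^{D+1}$ members. Replace every row by a nearest member. Each member then contributes one product. □

## 3. Main results

We begin with the upper bounds. The proof of (ii) refines the dominating simplex of [1].

**Proposition 3.1.** *Let $R$ be a polytope on which exactly $m\ge1$ criteria are nonconstant, and suppose that $\max_R\ell_j-\min_R\ell_j\le1$ for all $j$. Let $F$ be a nonempty convex set for which $Z:=Z^{(3)}_{C,k}(F,R)$ is finite.*

(i) *It holds that $Z\le Z^{(2)}_{C,k}(F,R)\le Z+1$.*

(ii) *For $0<\varepsilon<1/2$ there is a finite set $R_0\subset R$, independent of $F$, such that*

$$
\max_{R_0}\psi_F\le Z\le\max_{R_0}\psi_F+1-2\varepsilon .
$$

*One can take $|R_0|\le\lceil1/(1-2\varepsilon)\rceil^m$. If $\varepsilon\le1/6$, one can take*

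$$
|R_0|\le6m\exp\bigl(576\,\varepsilon^2m\log(1/\varepsilon)\bigr).
$$

Taking midpoints gives approximations of $Z$ with errors $1/2$ and $1/2-\varepsilon$, respectively.

*Proof.* Put $u(r)_j=\max_R\ell_j-\ell_j(r)$ and $U=u(R)$. The function

$$
\varphi(u)=\inf_{x\in F}\max_j\bigl(\ell_j(x)-\max_R\ell_j+u_j\bigr)
$$

is convex and nondecreasing, and $\varphi(u+t\mathbf 1)=\varphi(u)+t$. We have $\psi_F(r)=\varphi(u(r))$, while $Z^{(2)}_{C,k}(F,R)$ is the value of $\varphi$ at the coordinatewise maximum of $U$. Since all coordinates lie in $[0,1]$, (i) follows.

For (ii), discard the coordinates vanishing on $U$. It suffices to find $U_0\subset U$ such that every $u\in U$ satisfies $u\le u'+(1-2\varepsilon)\mathbf 1$ for some $u'\in\operatorname{co}U_0$. Choosing one point in each occupied cell of a grid gives the first estimate.

Let $\varepsilon\le1/6$, $g=\lfloor1/(6\varepsilon)\rfloor$ and $l=\lceil m/g^2\rceil$. For nonempty $J\subset[m]$, let $u^J$ maximize $\prod_{j\in J}u_j$ on $U$. The maximum is positive, and optimality gives

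$$
\sum_{j\in J}u_j/u_j^J\le|J|\qquad(u\in U).
$$

If $|J|=l$, the vector $(\lfloor u_j/u_j^J\rfloor)_{j\in J}$ therefore takes at most $4^l$ values on $U$. Let $U_0$ consist of $u^{[m]}$ and, for every such $J$, the point $u^J$ and one representative of each value.

Given $u\in U$, the inequality $u_j\le g\,u_j^{[m]}$ fails for at most $m/g$ indices. Cover them by $g$ sets $J$ of size $l$. On each $J$, the point $u$ is bounded by its representative plus $u^J$. Hence $u\le3g\,u'$ for some $u'\in\operatorname{co}U_0$. Thus $2\varepsilon u\le u'$, which gives the required inequality.

Finally, $|U_0|\le1+\binom ml(4^l+1)$. This is at most $6m$ if $l=1$. Otherwise $l\le2m/g^2\le288\varepsilon^2m$, and $|U_0|\le2(4eg^2)^l\le2\varepsilon^{-2l}$. □

We turn to the lower bound. We construct a linear program whose cost depends on a list $y$ of words and an array $z$, and encode it in a set relation. A small description would supply an approximate dual solution made of few products in $(y,z)$. Such a solution would detect that a word of $y$ occurs in $z$, and we prove that few products cannot do this.

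Fix integers $m,\nu\ge2$ and $0<\varepsilon<1/2$. Put

$$
T=m^{10\nu},\quad \rho=\lceil12/\varepsilon\rceil,\quad
\sigma=\lceil(4/\varepsilon)\log_2T\rceil,\quad
h=\lfloor m/(\rho\sigma)\rfloor,\quad \Gamma=\sigma h,
$$

$$
\theta=\tfrac12\rho^{-1/(\nu-1)},\qquad
\lambda=\theta h,\qquad d=\lfloor\lambda/(3760\nu)\rfloor .
$$

Until Theorem 3.10 we assume $d\ge1$. Then $25\le\rho\le m$, $\nu\le\lambda\le m$, $d\le m$ and $T^{376d}\le m^\lambda$. The constants are not optimized.

Identify $[\sigma]\times[h]\times[\rho]$ with a subset of $[m]$, and let

$$
U=\Bigl\{u\in[0,1]^m\Bigm|\sum_ju_j\le\Gamma\Bigr\}.
$$

Its vertices are zero-one vectors. The letters $a,c,b$ range over $[T],[\sigma],[h]$, respectively. A *word* is an element of $\Omega=([h]\times[\rho])^\sigma$. For a list $y=(y_{ac})\in\Omega^T$ and a vertex $u$, put $\bar u_a=\sigma^{-1}\sum_cu(c,y_{ac})$. We call $y$ *good* if, for every vertex $u$, at most $m$ indices $a$ satisfy $\bar u_a>\varepsilon/2$.

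**Lemma 3.2.** *A uniformly random list is good with probability at least $1-1/T$.*

*Proof.* For fixed $u$ and $a$, the number $\sigma\bar u_a$ is a sum of independent zero-one variables with mean at most $\sigma/\rho\le\varepsilon\sigma/12$. Chernoff's bound states that such a sum $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mathbb EX$. Thus $\Pr(\bar u_a>\varepsilon/2)\le T^{-2}$. The words are independent, so the failure probability is at most $2^mT^{m+1}T^{-2(m+1)}\le1/T$. □

Consider the following equations in four families of variables $\xi_0,\xi_a,\xi_{cb},\xi_{acb}$:

$$
\sum_a\xi_{acb}-\xi_{cb}=1\quad(\forall c,b),\qquad
\sum_b\xi_{acb}+\xi_a-\xi_0=0\quad(\forall a,c).
\tag{1}
$$

We write them as $E\xi=e$ and denote the index set of the variables by $\mathcal J$. For a list $y$ and an array $z\in[\rho]^{\sigma\times h}$, define the cost

$$
\Psi(y,z,\xi)=m\xi_0+\frac1\Gamma\sum_{a,c,b}
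\Bigl(\frac\varepsilon2+1[y_{ac}\ne(b,z_{cb})]\Bigr)\xi_{acb}.
$$

We encode (1) on the nodes $0,1,\dots,v$, where $v=T^{20}$. A *state* $\zeta$ has the following entries:

- a type $\tau(p)\in\mathcal J\cup\{\circ\}$ for each node $p\ne0$;
- two nodes $\mathrm{out}_i(p)$ and $\mathrm{in}_i(p)$ for each equation $i$ and each node $p$.

Let $\xi_j(\zeta)$ count the nodes of type $j$. Put $E_i(0)=-e_i$ and $E_i(p)=E_{i,\tau(p)}$ for $p\ne0$, where $E_{i,\circ}=0$. Define

$$
O_i=\{p\mid E_i(p)\ge0\},\qquad I_i=\{p\mid E_i(p)\le0\}.
$$

Consider the two sets of pairs

$$
\{(p,\mathrm{out}_i(p))\mid p\in O_i\},\qquad
\{(\mathrm{in}_i(p'),p')\mid p'\in I_i\}.
$$

Let $\Delta_i^+$ count the pairs lying only in the first set, and $\Delta_i^-$ those lying only in the second. Each of these numbers is a sum of indicators depending on at most four entries of $\zeta$. Since $E_i(p)\in\{-1,0,1\}$,

$$
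\Delta_i^+-\Delta_i^-=|O_i|-|I_i|=(E\xi(\zeta)-e)_i.
\tag{2}
$$

Set

$$
\Phi(y,z,\zeta)=\Psi(y,z,\xi(\zeta))+\sum_i(\Delta_i^++\Delta_i^-).
$$

Index the entries of a state by $l\in\Lambda$, with ranges $\Sigma_l$. There are at most $2Tm$ equations, so $|\Lambda|\le T^{22}$, $|\Sigma_l|\le T^{21}$ and $0\le\Phi\le T^{22}$.

Finally, let $M=T^{240}$. A *row* $(y,Y)$ consists of a good list and tables $Y_l:[M]\to\Sigma_l$. A *column* $(z,\chi)$ consists of an array and a vector $\chi\in[M]^\Lambda$. Together they determine the state $Y(\chi)=(Y_l(\chi_l))_l$. We study the matrix

$$
\mathcal M\bigl((y,Y),(z,\chi)\bigr)=\Phi(y,z,Y(\chi))-\varepsilon .
$$

**Proposition 3.3.** *There exist $m\le n\le T^{1320}$ and a linear subspace $L\subset\mathbb R^n$ with the following property. Let*

$$
C=\mathbb R^n_+,\quad k=\mathbf 1,\quad R=(-U)\times\{0\},\quad
Z(s)=Z^{(3)}_{C,k}(s+L,R).
$$

*Then $\mathcal M=(g_{z,\chi}(s_{y,Y}))$, where $Z(s_{y,Y})\le0$ and each $g_{z,\chi}$ is an affine function nonnegative on $\{s\mid Z(s)\le(1-\varepsilon)^2\}$.*

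*Proof.* A *pattern* prescribes the values of five entries of a column. Use the $m$ original coordinates and one more coordinate for each pattern. Then $n\le m+((\Gamma+|\Lambda|)M)^5\le T^{1320}$.

For a column, define $\omega_{z,\chi}\in\mathbb R^n_+$ by putting weight $1/\Gamma$ on each coordinate $(c,b,z_{cb})$ and dividing a total weight $\varepsilon$ equally among the patterns that the column satisfies. Let $L$ be the orthogonal complement of all these vectors, and put

$$
g_{z,\chi}(s)=-\langle\omega_{z,\chi},s\rangle-\varepsilon .
$$

Choose $r\in R$ equal to $-1$ on the coordinates $(c,b,z_{cb})$ and zero elsewhere. For every $x\in s+L$,

$$
(1+\varepsilon)\max_j(x_j-r_j)\ge\langle\omega_{z,\chi},x-r\rangle
=\langle\omega_{z,\chi},s\rangle+1.
$$

Hence $Z$ is finite. As $(1+\varepsilon)(1-\varepsilon)^2\le1-\varepsilon$, we have $g_{z,\chi}(s)\ge0$ whenever $Z(s)\le(1-\varepsilon)^2$.

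Fix a row and a vertex $u$ of $U$. Give the two families of equations in (1) the multipliers

$$
\pi_{cb}=\frac{u(c,b,z_{cb})}{\Gamma},\qquad
\pi_{ac}=\frac{\min\{\varepsilon/2,\bar u_a\}-u(c,y_{ac})}{\Gamma}.
$$

They lie in $[-1,1]$. Let $\delta_j$ be the coefficient of $\xi_j$ in $\Psi-\langle\pi,E\xi\rangle$. Then

$$
\begin{aligned}
\delta_{cb}&=\pi_{cb}\ge0,\qquad
\delta_a=(\bar u_a-\varepsilon/2)_+/h\ge0,\qquad
\delta_0=m-\sum_a\delta_a\ge0,\\
\Gamma\delta_{acb}&\ge1[y_{ac}\ne(b,z_{cb})]-u(c,b,z_{cb})+u(c,y_{ac})\ge0.
\end{aligned}
$$

The inequality for $\delta_0$ uses that $y$ is good. By (2),

$$
\Phi-\frac1\Gamma\sum_{c,b}u(c,b,z_{cb})
=\sum_j\delta_j\xi_j(\zeta)
+\sum_i\bigl((1+\pi_i)\Delta_i^++(1-\pi_i)\Delta_i^-\bigr).
\tag{3}
$$

For $\zeta=Y(\chi)$, the right-hand side is a sum of nonnegative functions, each depending on at most one entry of $z$ and four entries of $\chi$. All columns satisfy the same number of patterns. Therefore (3) equals $\langle\omega_{z,\chi},w_u\rangle$ for some $w_u\in\mathbb R^n_+$ independent of the column.

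Take $s_{y,Y}=-w_0$. The case $u=0$ of (3) shows that $g_{z,\chi}(s_{y,Y})$ is the required entry of $\mathcal M$. For each vertex $r=(-u,0)$ of $R$, (3) also gives $r-w_u-s_{y,Y}\in L$. By convexity, $R\subset s_{y,Y}+L+C$, and so $Z(s_{y,Y})\le0$. □

It remains to show that $\mathcal M$ is not close to a sum of few products. A *cylinder* is a set of states obtained by fixing fewer than $d$ entries. For a state $\zeta$, let $\mathbb E_\zeta$ denote expectation when $\chi$ is uniform and $Y$ is uniform subject to $Y(\chi)=\zeta$.

**Lemma 3.4.** *Let $f(y,Y)$ and $g(z,\chi)$ take values in $[0,1]$. There is a function*

$$
A(y,z,\zeta)=\sum_\iota f_\iota(y)g_\iota(z)\,1[\zeta\in\mathcal C_\iota]
\tag{4}
$$

*with at most $T^{285d}$ terms, where $f_\iota,g_\iota\ge0$ and the $\mathcal C_\iota$ are cylinders, such that for all good $y$ and all $z,\zeta$,*

$$
|\mathbb E_\zeta[fg]-A|\le T^{-10}A+2T^{-120d}.
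$$

*Proof.* Fix $z$ and start with $g'=g(z,\cdot)$. While $\mathbb Eg'>M^{-d/2}$, consider the probability proportional to $g'$. Choose an inclusion-maximal $I\subset\Lambda$, possibly empty, for which some event $\chi_I=x$ has probability at least $M^{-|I|/2}$. Remove the piece $g_{I,x}=g'1[\chi_I=x]$ from $g'$.

This event has probability at most $M^{-|I|}/\mathbb Eg'$, so $|I|<d$. By maximality, the probability $\mu$ proportional to $g_{I,x}$ satisfies

$$
\mu(\chi_J=x')\le M^{-|J|/2}\qquad(J\subset\Lambda\setminus I,\ x'\in[M]^J).
\tag{5}
$$

No pair $(I,x)$ occurs twice. The final remainder contributes at most $M^{-d/2}=T^{-120d}$ to $\mathbb E_\zeta[fg]$.

Fix a piece and a state $\zeta$. Let $\mathbb E'$ denote expectation over uniform tables conditioned on $Y_l(x_l)=\zeta_l$ for $l\in I$. Under this probability, the variables

$$
\eta_{l,j}=|\Sigma_l|\,1[Y_l(j)=\zeta_l]-1\qquad(l\notin I,\ j\in[M])
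$$

are independent, centered and bounded in absolute value by $T^{21}$. The piece contributes $(\mathbb Eg_{I,x})\,\mathbb E'[f\Theta]$, where

$$
\Theta=\mathbb E_{\chi\sim\mu}\prod_{l\notin I}(1+\eta_{l,\chi_l}).
$$

Put $q=T^2$. Symmetrization and the inequalities of Khintchine and Minkowski give

$$
\Bigl\|\sum_j\eta_{l,j}H_j\Bigr\|_q
\le2T^{21}\sqrt q\,\Bigl(\sum_j\|H_j\|_q^2\Bigr)^{1/2}
$$

whenever the family $(H_j)$ is independent of $(\eta_{l,j})_j$. Expand $\Theta$ over subsets $J$ of $\Lambda\setminus I$, and apply this inequality once for each $l\in J$. By (5), $\sum_{x'}\mu(\chi_J=x')^2\le M^{-|J|/2}$. Consequently,

$$
\|\Theta-1\|_q\le(1+2T^{22}M^{-1/4})^{|\Lambda|}-1\le4T^{-16}.
$$

Hölder's inequality now yields

$$
|\mathbb E'[f\Theta]-\mathbb E'f|
\le4T^{-16}(\mathbb E'f)^{1-1/q}
\le8T^{-16}(\mathbb E'f+2^{-q}).
$$

For $\iota=(I,x,\zeta_I)$, take $f_\iota(y)=\mathbb E'f$, and let $\mathcal C_\iota$ fix the entries $\zeta_I$. Take $g_\iota(z)=\mathbb Eg_{I,x}$, or zero if this piece does not occur for $z$. There are at most $(1+T^{22}MT^{21})^d\le T^{285d}$ indices. The means of the pieces sum to at most one, and $2^{-q}\le T^{-120d}$. Summing the errors proves the claim. □

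For a nonnegative integer solution $\xi$ of (1) with $|\xi|_1\le T^5$, we define a probability $\mu_\xi$ on states. Choose the types uniformly subject to $\xi(\zeta)=\xi$. Independently for each $i$, choose a uniform bijection $O_i\to I_i$. Let $\mathrm{out}_i$ be this bijection and $\mathrm{in}_i$ its inverse, and set the unused pointers to $0$. Then $\Phi=\Psi(y,z,\xi)$ on the support of $\mu_\xi$.

Write $(t)_i=t(t-1)\cdots(t-i+1)$. A *factorial polynomial* is a nonnegative combination of the monomials $\prod_j(\xi_j)_{i_j}$.

**Lemma 3.5.** *For each cylinder $\mathcal C$ there is a factorial polynomial $P_{\mathcal C}$ such that, for all $\xi$ as above,*

$$
|\mu_\xi(\mathcal C)-P_{\mathcal C}(\xi)|\le T^{-10}P_{\mathcal C}(\xi).
$$

*Proof.* The conditions defining $\mathcal C$ mention $w\le2d$ nonzero nodes, as arguments or as values. Split $\mathcal C$ according to the types of these nodes. Consider one part, in which $i_j$ of them have type $j$ and $i_\circ$ have type $\circ$. These types occur with probability

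$$
\frac{(v-|\xi|_1)_{i_\circ}}{(v)_w}\prod_j(\xi_j)_{i_j}.
$$

They determine which mentioned nodes belong to each $O_i$ and $I_i$. Hence the pointer conditions are either impossible for every $\xi$, or prescribe partial bijections with $n_i$ pairs, where the $n_i$ do not depend on $\xi$ and $\sum_in_i<d$. In the latter case their conditional probability is $\prod_i1/(|O_i|)_{n_i}$.

Apart from the factorial monomial, the numerator and denominator contain at most $5d$ factors, each within $2T^5$ of $v=T^{20}$. Replacing them by $v$ causes a relative error of at most $T^{-10}$. Sum over the parts. □

**Proposition 3.6.** *Suppose that $\mathcal M$ is entrywise within $1/T$ of a sum of at most $T^{90d}$ products. Then there are functions $\beta(y,z)$ and $\alpha_j(y,z)$, $j\in\mathcal J$, all nonnegative combinations of one family of at most $T^{375d}$ products in $(y,z)$, such that*

$$
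\Bigl|\Psi(y,z,\xi)-\varepsilon-\beta-\sum_j\alpha_j\xi_j\Bigr|\le\frac{12}T
\tag{6}
$$

*for every good $y$, every $z$ and every solution $\xi\in\{-1,0,1\}^{\mathcal J}$ of (1).*

*Proof.* Each given product is at most $T^{22}$. Applying Lemma 3.4 to all of them, we obtain a function $A$ of the form (4), with at most $T^{375d}$ terms, such that

$$
|\Phi-\varepsilon-A|\le T^{-10}A+T^{-1}+2T^{22-30d}\le T^{-10}A+2/T.
$$

Let $P=\sum_\iota f_\iota(y)g_\iota(z)P_{\mathcal C_\iota}(\xi)$. Average over $\mu_\xi$ and use Lemma 3.5. Since $\Psi\le m|\xi|_1\le T^6$, we get

$$
|\Psi-\varepsilon-P|\le3/T
\tag{7}
$$

for all nonnegative integer solutions with $|\xi|_1\le T^5$. Write

$$
P=\beta+\sum_j\alpha_j\xi_j+P',
$$

where $P'$ collects the factorial monomials of degree at least two.

The vector $\kappa$ defined by

$$
\kappa_0=h+1,\qquad\kappa_a=1,\qquad\kappa_{cb}=T,\qquad\kappa_{acb}=1
$$

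satisfies $E\kappa=0$, $|\kappa|_1\le4Tm$ and $\Psi(y,z,\kappa)\le2T$. Let $\xi$ be an integer solution with $0\le\xi\le3\kappa$, and put $\xi'=\xi+3T^3\kappa$. Then (7) applies to $\xi'$ and gives $P(\xi')\le13T^4$.

If a factorial monomial is nonzero at $\xi$, each of its factors is at least $T^3$ times larger at $\xi'$. Therefore

$$
0\le P'(\xi)\le T^{-6}P(\xi')\le1/T.
$$

Thus the left-hand side of (6) is at most $4/T$ for these $\xi$.

For a solution $\xi\in\{-1,0,1\}^{\mathcal J}$, this estimate applies to $\xi+\kappa$ and $\xi+2\kappa$. The expression inside the absolute value is affine, and $\xi=2(\xi+\kappa)-(\xi+2\kappa)$. This proves (6). □

For $B\in[h]^\sigma$, let $z|_B=((B_c,z_{cB_c}))_c\in\Omega$ be the word read from $z$ at the positions $B$.

**Lemma 3.7.** *For $X:\Omega\to\mathbb R_+$, put $(\mathcal TX)(z)=\mathbb E_BX(z|_B)$. Then $\|\mathcal TX\|_\lambda\le\|X\|_\nu$.*

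*Proof.* First consider a single row of $z$, and normalize $\|X\|_\nu=1$. The variables $X_b=X(b,z_b)$ are independent. We claim that

$$
\log\mathbb E\exp(\theta(X_b-1))\le\frac\theta\nu(\mathbb EX_b^\nu-1).
\tag{8}
$$

Let $H=\max X_b$. If $H\le1/\theta$, use $\exp t\le1+t+t^2$ for $t\le1$. Since $\theta\le1/2$ and $\nu\ge2$,

$$
\exp(\theta(X_b-1))\le1+\frac\theta2(X_b^2-1)\le1+\frac\theta\nu(X_b^\nu-1),
$$

and (8) follows. If $H>1/\theta$, then $H^{\nu-1}>2^{\nu-1}\rho\ge\nu\rho$. Hence $\mathbb EX_b^\nu\ge H^\nu/\rho\ge\nu H$. The left-hand side of (8) is at most $\theta(H-1)$, so (8) holds again.

Since $t^\lambda\le\exp(\lambda(t-1))$ and $\lambda=\theta h$, we conclude that

$$
\mathbb E\Bigl(\frac1h\sum_bX_b\Bigr)^\lambda
\le\exp\Bigl(\frac\theta\nu\sum_b(\mathbb EX_b^\nu-1)\Bigr)=1.
$$

The general operator is a tensor power of this one. Apply the one-row inequality in the first row, interchange the two norms by Minkowski's inequality, which is allowed because $\lambda\ge\nu$, and proceed by induction. □

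Let $\mathbb E_0$ denote expectation for independent uniform $y,z,a,B$. Let $\mathbb E_1$ denote expectation after $y_a$ has been replaced by $z|_B$.

**Lemma 3.8.** *If $f(y)$, $g(z)$ and $w(a,B)$ take values in $[0,1]$, then*

$$
\mathbb E_0[wfg]-\mathbb E_1[wfg]\le m^{-3}\mathbb E_0[fg]+m^{-\lambda}.
$$

*Proof.* Let $\bar f,\bar g$ be the means of $f,g$. We may assume $\bar f\bar g>m^{-\lambda}$. Put

$$
f_a(x)=\mathbb E[f\mid y_a=x],\qquad
X(x)=\frac1T\sum_a\bigl(1-f_a(x)/\bar f\bigr)_+.
$$

The probability with density $f/\bar f$ has relative entropy at most $\log(1/\bar f)\le m^2$ with respect to the uniform one. The relative entropies of its $T$ marginals sum to at most this number. The inequalities of Pinsker and Cauchy–Schwarz give $\mathbb EX\le m/\sqrt T$. As $0\le X\le1$,

$$
\|X\|_\nu\le(m/\sqrt T)^{1/\nu}\le m^{-4}.
$$

By Hölder's inequality and Lemma 3.7, the difference in the statement is at most

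$$
\bar f\,\mathbb E[g\,\mathcal TX]\le\bar f\,\bar g^{\,1-1/\lambda}m^{-4}\le m^{-3}\bar f\bar g.
$$

The last step uses $\bar g>m^{-\lambda}$. □

**Proposition 3.9.** *No sum of at most $T^{90d}$ products is entrywise within $1/T$ of $\mathcal M$.*

*Proof.* Otherwise take the functions of Proposition 3.6, and put

$$
G_{a,B}=\alpha_0+\sum_{a'\ne a}\alpha_{a'}+\sum_c\alpha_{cB_c},\qquad
G=\alpha_0+\sum_a\alpha_a+\sum_{c,b}\alpha_{cb}.
$$

Fix a good $y$ and an array $z$. We apply (6) to three kinds of solutions.

The first solution, $\xi^*$, has $\xi^*_{cb}=-1$ for all $c,b$ and all other entries zero. Its cost is zero. Since $\beta\ge0$,

$$
\sum_{c,b}\alpha_{cb}\ge\varepsilon-12/T.
\tag{9}
$$

The second is obtained from $\xi^*$ by adding one to $\xi_0$ and to every $\xi_a$. Subtracting the two instances of (6) gives

$$
\Bigl|\alpha_0+\sum_a\alpha_a-m\Bigr|\le24/T.
\tag{10}
$$

For the third, fix $a,B$. Starting from $\xi^*$, add one to $\xi_0$, to each $\xi_{a'}$ with $a'\ne a$, and to $\xi_{acB_c}$ and $\xi_{cB_c}$ for all $c$. Subtracting again and dropping the nonnegative terms $\alpha_{acB_c}$, we obtain

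$$
G_{a,B}\le m+\frac{\varepsilon/2+1[y_a\ne z|_B]}h+\frac{24}T.
\tag{11}
$$

Extend all products by zero to lists that are not good. By (9), (10) and Lemma 3.2,

$$
\mathbb E_0G_{a,B}\ge m+\frac\varepsilon h-\frac{2m+37}T.
$$

By (11), $\mathbb E_1G_{a,B}\le m+\varepsilon/(2h)+24/T$. Since $\varepsilon/(2h)\ge6/m$,

$$
\mathbb E_0G_{a,B}-\mathbb E_1G_{a,B}\ge5/m.
\tag{12}
$$

On the other hand, use (10), and use (11) for the $h$ constant vectors $B$. This gives $G\le m+1+h(m+2)\le m^2$. The function $G$ is a sum of at most $T^{375d}$ products, each bounded by $m^2$. The function $G_{a,B}$ is the sum of the same products with weights $w_\iota(a,B)\in[0,1]$. Lemma 3.8 therefore bounds the left-hand side of (12) by

$$
m^{-3}\mathbb E_0G+T^{375d}m^{2-\lambda}\le\frac1m+m^2T^{-d}\le\frac2m,
$$

a contradiction. □

Combining Propositions 3.3 and 3.9 with Lemma 2.4 gives the main theorem.

**Theorem 3.10.** *There are absolute constants $c_0,c_1>0$ with the following property. For all integers $m,\nu\ge2$ and all $0<\varepsilon<1/2$, there exist $m\le n\le m^{c_1\nu}$, a linear subspace $L\subset\mathbb R^n$ and $\Gamma\in[m]$ such that, for*

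$$
R=\Bigl\{(-u,0)\in\mathbb R^n\Bigm|u\in[0,1]^m,\ \sum_ju_j\le\Gamma\Bigr\},
\qquad Z(s)=Z^{(3)}_{\mathbb R^n_+,\mathbf 1}(s+L,R)
$$

*and every $D\ge1$, each of the following has size at least*

$$
m^{-c_1\nu}\exp\left(\frac{c_0\,\varepsilon^{2+1/(\nu-1)}\,m}{\nu D}\right):
\tag{13}
$$

(i) *any description of order $D$ of a set $S_0$ with $\{Z\le0\}\subset S_0\subset\{Z\le(1-\varepsilon)^2\}$;*

(ii) *any scheme $V$ of order $D$ with $|V(s)-Z(s)|\le1/2-\varepsilon$ for all $s\in\mathbb R^n$.*

*Proof.* We first show that the size $N$ in (i) satisfies

$$
N\ge T^{-24+30d/D}.
\tag{14}
$$

If $d=0$, this is trivial, and we take $n=m$, $L=\{0\}$ and $\Gamma=1$. If $d\ge1$, take the data of Proposition 3.3. Lemma 2.4 with $H=T^{22}$ and $\gamma=1/T$, together with Proposition 3.9, gives

$$
T^{90d}<N(1+2NT^{23})^{D+1}\le(NT^{24})^{3D}.
$$

This proves (14).

The definitions give $\rho\le13/\varepsilon$, $\sigma\le60\nu(\log m)/\varepsilon$ and $\theta\ge\varepsilon^{1/(\nu-1)}/26$. Hence, for an absolute constant $c_2>0$,

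$$
(d+2)\log T\ge\frac{(\lambda+1)\log m}{376}
\ge\frac{\theta m\log m}{376\rho\sigma}
\ge\frac{c_2\,\varepsilon^{2+1/(\nu-1)}m}{\nu}.
$$

By (14), $N\ge T^{-84}T^{30(d+2)/D}$, and (i) follows.

For (ii), put $t_0=1/2-\varepsilon+\varepsilon^2$. For each $\alpha$, combine the systems defining the functions $V_{\alpha\beta}$, with separate auxiliary variables, and require each objective variable to be at most $t_0$. The union over $\alpha$ is a description of at most twice the size of the scheme. The set $S_0$ that it describes satisfies

$$
\{Z\le0\}\subset\{V<t_0\}\subset S_0\subset\{V\le t_0\}\subset\{Z\le(1-\varepsilon)^2\}.
$$

Apply (i), and absorb the factor two by increasing $c_1$. □

For fixed $\varepsilon$ and $D$, the choice $\nu=2$ gives the lower bound $2^{\Omega(m)}$, which matches Proposition 3.1. For $\varepsilon\le1/6$ and $D=1$, the choice $\nu=2+\lceil\log(1/\varepsilon)\rceil$ gives the estimate announced in the introduction.

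The theorem remains true if $L$ is replaced by its intersection with a sufficiently large cube, so that both sets are polytopes. Indeed, this replacement can only increase $Z$, and the proof that $Z(s_{y,Y})\le0$ uses finitely many points of $L$.

The bound is exponential in the number $m$ of perturbed criteria. In terms of the dimension $n$ it is $\exp(n^{\Omega(1)})$ for fixed $\varepsilon$ and $D$. For fixed $\varepsilon$ it remains superpolynomial for semidefinite programs with blocks of size $o(\sqrt{m/\log m})$, but it does not cover unrestricted semidefinite programs.

## 4. Application

Consider the problem studied in [15, Section 4],

$$
\text{(P)}\qquad\text{Minimize }\phi(s)\quad\text{subject to}\quad f(s)\le_Cr,
$$

where $f(s)$ and $r$ range over $F(s)$ and $R$. We take $C=\mathbb R^n_+$, $k=\mathbf 1$ and $F(s)=s+L$, with $L$, $R$ and $Z$ as in Theorem 3.10. The set $F(s)+C$ is closed. By [15, Propositions 3.1 and 3.4], $Z(s)\le0$ holds exactly when, for every $r\in R$, some admissible value $f(s)$ satisfies the constraint.

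Call a set of decisions *safe* if it is contained in $\{Z\le0\}$. Say that $s$ has *margin* $t$ if $Z(s)\le-t$, that is, if it remains robustly feasible when every constraint is tightened by $t$.

**Corollary 4.1.** *For these data, the type (2) criterion defines a safe set that contains all decisions of margin one and has a description of order one and size $n$. Every description of order $D$ of a safe set containing all decisions of margin $1-2\varepsilon$ has size at least (13).*

*Proof.* The set $\{s\mid Z^{(2)}_{C,k}(F(s),R)\le0\}$ is described by the $n$ inequalities $s+x\le(-\mathbf 1,0)$, with $x$ parametrized by a basis of $L$. Proposition 3.1(i) shows that it is safe and contains all decisions of margin one.

Let $S_1$ be safe and contain all decisions of margin $1-2\varepsilon$. Since $Z(s+tk)=Z(s)+t$,

$$
\{Z\le0\}\subset S_1+(1-2\varepsilon)k\subset\{Z\le1-2\varepsilon\}.
$$

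Translation preserves the order and size of a description, so Theorem 3.10(i) applies. □

Thus, in the worst case, no safe description of bounded order and size $2^{o(m)}$ reduces the margin required by the type (2) criterion by a fixed positive amount. The same bounds hold for type (5), because

$$
Z^{(5)}_{C,k}(s-R,L)=Z^{(3)}_{C,k}(s+L,R).
$$

In that case the $m$ perturbed criteria and their widths refer to the first argument.
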